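# Divergence of the Broyden-like matrices on linear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Broyden-like method on a regular linear system whose Jacobian is reproduced by the initial matrix in all but $d$ rows. For $d=1$ the Broyden-like matrices are known to converge. We show that they can diverge for $d=3$. For every constant updating parameter $\sigma\in(0,2)\setminus\{1\}$ there are initial data, arbitrarily close to the root and the Jacobian, for which the iterates converge q-superlinearly while the cluster points of the matrices fill a half circle. For eventually constant parameter sequences $(\sigma_k)$ we then find the exact thresholds. Let $\nu$ be the largest number of pairwise nonconsecutive indices with $\sigma_k=1$, where $k=0$ counts only if no row is required to be exact. Barring breakdown, the method terminates for all initial data if and only if $d\le\nu$, and its matrices converge for all initial data if and only if $d\le\nu+2$. The counterexample does not cover Broyden's method $\sigma_k\equiv1$, which terminates on linear systems.

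**Keywords** Broyden-like method · divergence of Broyden-like matrices · quasi-Newton methods · finite termination · QR iteration

**Mathematics Subject Classification (2010)** 65H10 · 65F10 · 90C53

## 1 Introduction

The subject of this work is whether the Broyden-like matrices converge in the simplest possible setting, that of a regular linear system. For $F:\mathbb R^n\to\mathbb R^n$ the method reads as follows.

**Algorithm BL.** Choose $(u^0,B_0)$ and $(\sigma_k)\subset[\sigma_{\min},\sigma_{\max}]\subset(0,2)$. For $k=0,1,2,\dots$, stop if $F(u^k)=0$, and otherwise compute
$$B_ks^k=-F(u^k),\qquad u^{k+1}=u^k+s^k,\qquad B_{k+1}=B_k+\sigma_k\frac{F(u^{k+1})(s^k)^T}{\|s^k\|^2}.\tag{1}$$

The choice $\sigma_k\equiv1$ is Broyden's method [2]. The iterates converge q-superlinearly under standard assumptions [14], but the behavior of $(B_k)$ is an old question, cf. the surveys [4, 8, 1].

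Mannel [10] considers systems in which $n-d$ components of $F$ are affine and the corresponding rows of $B_0$ are exact. For $d=1$, assuming smooth $F$ and invertible $B_k$, he proves for every admissible $(\sigma_k)$ that the matrices converge if the iterates do [10, Corollary 2]. If, in addition, $F$ is affine and regular, a single index $k\ge1$ with $\sigma_k=1$ forces termination [10, Theorem 7]. We determine how far these two results extend in $d$ for linear systems.

In the first part we construct a counterexample with $d=3$ and no nonlinearity at all. For $F(u)=u$ in $\mathbb R^3$ and any constant parameter $\sigma\ne1$, we give an explicit $B_0$, as close to $I$ as desired, and prove that $(B_k)$ diverges for some $u^0$, cf. Theorem 1. The function and the parameters leave no freedom, so the entire infinite run has to be controlled through the two degrees of freedom in the direction of $u^0$. For this purpose we rewrite the method as a damped QR iteration and apply a topological shooting argument.

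In the second part we allow some parameters to equal one. For eventually constant $(\sigma_k)$, Theorem 2 gives necessary and sufficient conditions for termination and for convergence of the matrices from all initial data. In particular, three is the smallest $d$ for which divergence occurs on a regular linear system.

The results on $(B_k)$ in the literature known to us are positive. Besides [10], convergence has been established for uniformly linearly independent steps [14, Theorem 5.7], [9], and for Broyden's method on a class of singular problems [12]. Further sufficient conditions are developed in [11], where the updates decay at least r-linearly in all experiments. For symmetric updates see [6, 16]. We are not aware of an earlier example of divergence on a linear system. Termination of Broyden's method on such systems is due to Gay [5], see also [15], and the sufficiency of our termination condition adapts this classical dimension reduction. Our shooting argument is a variant of the method of covering relations [17].

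Section 2 provides the tools. Section 3 carries out one stage of the construction, section 4 contains the two theorems, and section 5 summarizes.

**Notation** Norms are Euclidean or spectral, $e_1,e_2,e_3$ is the canonical basis of $\mathbb R^3$, and $v\parallel w$ means that $v$ and $w$ span the same line. We write $A^j$ for the rows, $A^{ij}$ for the entries and $\operatorname{adj}A$ for the adjugate of $A$. We set $\hat s^k:=s^k/\|s^k\|$. A *run* is an execution of Algorithm BL without breakdown, that is, every $B_k$ used in (1) is invertible.

## 2 Preliminaries

### 2.1 The Broyden-like method on linear systems

**Assumption 1** *Let $1\le d\le n$, let $F(u)=A(u-\bar u)$ with invertible $A\in\mathbb R^{n\times n}$, and let $B_0^j=A^j$ for all $j>d$.*

Put $E_k:=A^{-1}B_k-I$ and $\mathcal S:=\{s: A^js=0\ \forall j>d\}$. Then $\dim\mathcal S=d$, and the condition on $B_0$ says that the range of $E_0$ lies in $\mathcal S$. Passing to $(u^k-\bar u,A^{-1}B_k)$, we assume in all proofs that $F(u)=u$. Then (1) becomes
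$$u^k=-(I+E_k)s^k,\qquad u^{k+1}=-E_ks^k,\qquad E_{k+1}=E_k\bigl(I-\sigma_k\hat s^k(\hat s^k)^T\bigr).\tag{2}$$
The following facts are standard, cf. [3, 14].

**Lemma 1** *Let $F(u)=u$.*

1) *In a nonterminating run, $(\|E_k\|)$ is nonincreasing, $(E_kE_k^T)$ converges, $\sum_k\|E_k\hat s^k\|^2<\infty$, and $u^k\to0$ q-superlinearly.*
2) *We have $\det E_{k+1}=(1-\sigma_k)\det E_k$ and $\operatorname{adj}E_{k+1}=\bigl((1-\sigma_k)I+\sigma_k\hat s^k(\hat s^k)^T\bigr)\operatorname{adj}E_k$.*
3) *If $\|E_0\|<1$, there is no breakdown. If, moreover, $E_0$ is invertible, $u^0\neq0$ and $\sigma_k\ne1$ for all $k$, the run does not terminate.*

*Proof* By (2), $E_{k+1}E_{k+1}^T=E_kE_k^T-\sigma_k(2-\sigma_k)(E_k\hat s^k)(E_k\hat s^k)^T$ and $\|u^{k+1}\|\le\|E_k\hat s^k\|(\|u^{k+1}\|+\|u^k\|)$. This gives 1). The other claims follow directly from (2). $\square$

### 2.2 Rectangles

**Definition 1** Let $\Omega$ be a compact metric space, and let $z_i:\Omega\to I_i$, $i=1,2$, be continuous maps into nondegenerate compact intervals. The *faces* of $z_i$ are the preimages of the two endpoints of $I_i$.

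We call $\Omega$ a *rectangle* with *coordinates* $z_1,z_2$ if any two continuous functions $y_1,y_2:\Omega\to\mathbb R$ have a common zero whenever, for $i=1,2$, $y_i\le0$ on one face of $z_i$ and $y_i\ge0$ on the other.

A continuous function *crosses* a nondegenerate compact interval $I$ *along* $z_i$ if it is at most $\min I$ on one face of $z_i$ and at least $\max I$ on the other.

A rectangle is nonempty. By the Poincaré–Miranda theorem [13], $I_1\times I_2$ is a rectangle with its natural coordinates.

**Lemma 2** *Let $\Omega$ be a rectangle with coordinates $z_1,z_2$.*

1) *If $y_i$ crosses $I_i'$ along $z_i$ for $i=1,2$, then $\Omega':=\{y_1\in I_1',\,y_2\in I_2'\}$ is a rectangle with coordinates $y_1,y_2$.*
2) *If $y$ is continuous and has no zero, then $\{y>0\}$ or $\{y<0\}$ is a rectangle with coordinates $z_1,z_2$.*

*Proof* **Proof of 1):** We may assume $I_i'=[-1,1]$. Let $v_1,v_2$ be continuous on $\Omega'$ with $y_iv_i\ge0$ where $|y_i|=1$, and extend them continuously to $\Omega$. Let $\Pi$ be the projection onto $[-1,1]$. The functions $y_i-\Pi(y_i-v_i)$ satisfy the sign conditions on the faces of $z_i$, so they have a common zero. This point lies in $\Omega'$. If $|y_i|<1$ there, then $v_i=0$. If $|y_i|=1$, then $y_iv_i\le0$, so again $v_i=0$.

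**Proof of 2):** Otherwise each of the two closed sets carries a pair of test functions without a common zero. After adjusting signs, these pairs combine to such a pair on $\Omega$. $\square$

Part 1) allows $y_2=z_2$, so we can exchange one coordinate at a time.

### 2.3 The method as a QR iteration

Until the end of section 4.1 let $n=3$, $F(u)=u$, $\sigma_k\equiv\sigma\neq1$ and $q:=1-\sigma$. Let $E_0$ be invertible with $\|E_0\|\le\frac14$, and let $u^0\ne0$. The matrices $M_k:=I-B_k^{-1}$ are invertible, with $\|M_k\|\le\frac13$ and $E_k=(I-M_k)^{-1}M_k$. The Sherman–Morrison formula yields
$$s^{k+1}\parallel M_ks^k,\qquad M_{k+1}=M_k-\kappa_kM_k\hat s^k(\hat s^k)^T(I-M_k),\qquad \kappa_k:=\frac{\sigma}{1-\sigma(\hat s^k)^TM_k\hat s^k}.\tag{3}$$

A *frame* at time $k$ is an orthogonal matrix $U_k$ such that $U_ke_1\parallel s^k$ and $H_k:=U_k^TM_kU_k$ is upper Hessenberg. Let $G_1(\varphi)$ and $G_2(\psi)$ be the plane rotations with $G_1(\varphi)e_1=(\cos\varphi,\sin\varphi,0)^T$ and $G_2(\psi)e_2=(0,\cos\psi,\sin\psi)^T$. As in the QR algorithm [7] we factor
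$$H_k=G_1(\varphi_k)G_2(\psi_k)R_k,$$
where $R_k$ is upper triangular with diagonal $(\rho_k,r_k,w_k)$. We set $p_k:=\rho_kr_k$, $h_k:=H_k^{21}$ and $l_k:=H_k^{32}$, so that
$$H_k^{11}=\rho_k\cos\varphi_k,\quad h_k=\rho_k\sin\varphi_k,\quad H_k^{11}H_k^{22}-H_k^{12}H_k^{21}=p_k\cos\psi_k,\quad l_k=r_k\sin\psi_k.\tag{4}$$
Each angle is determined modulo $\pi$. Unless stated otherwise we take it in $(-\frac\pi2,\frac\pi2)$, and our estimates will show that this is possible.

**Lemma 3** *The matrix $U_{k+1}:=U_kG_1(\varphi_k)G_2(\psi_k)$ is a frame at time $k+1$, and $H_{k+1}=\tilde R_kG_1(\varphi_k)G_2(\psi_k)$. Here $\tilde R_k$ differs from $R_k$ only in the first row, by $O(|\rho_k|)$, and $\tilde\rho_k:=\tilde R_k^{11}=q\rho_k/(1-\sigma H_k^{11})$. With $D_k:=R_k^{23}\cos\varphi_{k+1}-\tilde R_k^{13}\sin\varphi_{k+1}$ we have*
$$H_{k+1}^{11}=\tilde\rho_k\cos\varphi_k+\tilde R_k^{12}\sin\varphi_k,\tag{5}$$
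$$h_{k+1}=r_k\sin\varphi_k=\frac{r_k}{\rho_k}h_k,\qquad l_{k+1}=w_k\sin\psi_k=\frac{w_k}{r_k}l_k,\tag{6}$$
$$p_{k+1}\cos\psi_{k+1}=\tilde\rho_kr_k\cos\psi_k+\rho_{k+1}D_k\sin\psi_k,\qquad p_{k+1}w_{k+1}=\tilde\rho_kr_kw_k.\tag{7}$$

*Proof* We have $\rho_kU_{k+1}e_1=M_kU_ke_1\parallel s^{k+1}$. By (3), the formula for $H_{k+1}$ holds with $\tilde R_k=R_k-\kappa_k\rho_ke_1e_1^T(I-H_k)$. Thus $H_{k+1}$ is Hessenberg. Its entries, its leading $2\times2$ minor and its determinant give (5)–(7). $\square$

## 3 Behavior of the Broyden-like method on three linear equations

The run that we construct is divided into stages. At the beginning of a stage, $M_k$ is almost nilpotent, and the step is almost orthogonal both to its kernel and to its dominant row. The update then turns this row by a small angle. All further steps of the stage stay close to the kernel and change the matrix very little. The task is to make the two subdiagonal entries of $H_k$ become significant again at the same time, because this produces the next turning step.

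### 3.1 Stages

Fix $\beta\in(0,\frac14]$ and a sequence of signs $\iota_J\in\{-1,1\}$. In this section Landau symbols refer to $J\to\infty$ and are uniform in everything except $\sigma$ and $\beta$. We write $x\approx y$ for $x=(1+o(1))y$. The *depth* of $x\ne0$ is
$$\operatorname{dep}x:=\log|x|/\log|q|,$$
so small numbers have large depth. We put
$$\Lambda:=\operatorname{dep}(1/J),\qquad K:=\sqrt\Lambda,\qquad\lambda_0:=4\lfloor J/3\rfloor,\qquad\bar\varepsilon:=|q|^{J/4},$$
$$\Theta_J:=\iota_J\,[J^{-1},J^{-2/3}],\qquad\mathcal A_J:=\bigl[|q|^{\lambda_0+K},|q|^{\lambda_0-K}\bigr].$$

**Definition 2** Fix $B_0$. A *$J$-family at time $\tau$* is a compact set $\Omega$ of starting points $u^0$, together with continuous functions $U$ (orthogonal), $f>0$, $g$, $\eta$, $\alpha$ and $\omega\in(0,\pi)$ on $\Omega$, such that for
$$N:=\begin{pmatrix}0&f&g\\0&0&\eta\\0&0&0\end{pmatrix},\qquad x:=\begin{pmatrix}\alpha\\\cos\omega\\\sin\omega\end{pmatrix},\qquad\theta:=\cos\omega+\frac gf\sin\omega,\qquad a:=-\alpha\eta f^2$$
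the following conditions hold:

1) $|\det E_\tau|=|q|^W$ for an integer $W\ge J^3$.
2) $\|U^TM_\tau U-N\|\le|q|^{J^2}$ and $s^\tau\parallel Ux$.
3) $\Omega$ is a rectangle with coordinates $\theta\in\Theta_J$ and $a\in\mathcal A_J$.

Let $b:=(f,g)$ and $\chi:=\operatorname{arsinh}(g/f)$. The family is *tame* if $\beta/2\le\|b\|\le2\beta$, $|\chi|\le\sqrt J$ and $|\operatorname{dep}(f\eta)-J|\le1$ on $\Omega$.

**Proposition 1** *If $J$ is sufficiently large, every tame $J$-family at time $\tau$ contains a $(J+1)$-family at some time $\tau'>\tau$ whose data, marked by primes, satisfy*
$$U'=U+O(\bar\varepsilon),\qquad b'=b-\sigma f\theta\,(\cos\omega,\sin\omega)+O(\bar\varepsilon),\qquad f'\eta'=qf\eta\,(1+O(\bar\varepsilon)).\tag{8}$$
*Moreover, $M_k=M_\tau+O(J^{-2/3})$ for $\tau\le k\le\tau'$.*

The proof occupies the rest of this section, and we fix a tame $J$-family. We have $(f\theta)^2+(f\sin\omega-g\cos\omega)^2=\|b\|^2$ and $\|b\|^2\sin\omega=f\,(g\theta+f\sin\omega-g\cos\omega)$. Since $\sin\omega>0$ and $\theta=o(1)$, it follows that
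$$f\sin\omega-g\cos\omega\approx\|b\|,\qquad\sin\omega\approx f/\|b\|.\tag{9}$$
Put $\delta:=\eta\sin\omega/(f\theta)$. Because $f=\|b\|/\cosh\chi$, tameness gives
$$\operatorname{dep}f=O(\sqrt J),\qquad\operatorname{dep}\eta\approx\operatorname{dep}\delta\approx J,\qquad\operatorname{dep}\alpha\approx J/3.\tag{10}$$

### 3.2 The turning step

**Lemma 4** *At time $t_0:=\tau+1$ there is a frame $U_{t_0}=U+O(\bar\varepsilon)$, continuous on $\Omega$, such that*
$$H_{t_0}=N-\sigma f\theta\,e_1(0,\cos\omega,\sin\omega)+O(\bar\varepsilon)\tag{11}$$
*and, omitting the index $t_0$,*
$$\rho\approx-\sigma\alpha f\theta,\qquad r\approx-f\delta,\qquad h\approx-\frac{r^2}f,\qquad l\approx\frac{\rho w}{q\eta}.\tag{12}$$

*Proof* We work in the basis $U$ and call terms of size $O(|q|^{J^2/2})$ negligible. Let $y:=(1,\delta,0)^T$ and $y^\perp:=(-\delta,1,0)^T$, so that $Nx=f\theta y$. By (3), up to negligible terms the next step is parallel to $y$ and $M_{t_0}$ equals
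$$\tilde N:=N-\kappa f\theta\,y\,x^T(I-N),\qquad\kappa=\sigma(1+O(\alpha)).$$
The range of $\tilde N$ lies in the span of $e_1$ and $e_2$. We have $Ny=f\delta e_1$ and $x^T(I-N)y=\alpha+\delta\cos\omega-\alpha f\delta\approx\alpha$. Hence, in the orthonormal basis $y/\|y\|,\,y^\perp/\|y\|,\,e_3$, the first column of $\tilde N$ has entries $\approx-\sigma\alpha f\theta$, $\approx-f\delta^2$ and $0$. Furthermore $\tilde Ne_1=-\kappa\alpha f\theta y$, and $\tilde Ne_2-fe_1$ is a multiple of $y$. So the leading $2\times2$ minor is $\kappa\alpha f^2\theta\delta$.

These nonzero quantities have depth $O(J)$. Gram–Schmidt orthogonalization of $s^{t_0}$ and $M_{t_0}s^{t_0}$ therefore gives a frame that differs negligibly from the above basis, and $l$ is negligible. With (4) we obtain (11) and the first three relations in (12).

For the last relation let $\mathcal K(H,v):=\det(v,Hv,H^2v)$. This determinant is unchanged if we add to $H$ a matrix whose range is spanned by $v$. Thus (3) implies
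$$\mathcal K(M_{t_0},M_\tau x)=\mathcal K(M_\tau,M_\tau x)=\det M_\tau\cdot\mathcal K(M_\tau,x).$$
The left-hand side is $\approx(f\theta)^3h^2l$, and $\mathcal K(M_\tau,x)\approx\mathcal K(N,x)=-f\eta^2\sin^3\omega$. It follows that $l\approx\det M_\tau/(r\eta)$. Finally, $\rho rw=\det M_{t_0}\approx q\det M_\tau$. $\square$

We introduce
$$X_k:=\frac{fh_k}{\rho_k^2}=\frac{f\sin\varphi_k}{\rho_k},\qquad Z_k:=\frac{r_k}{\rho_k},\qquad\zeta_k:=\frac{H_{k+1}^{11}}{\rho_k}.$$
By (9) and (12),
$$p_{t_0}\approx-\frac{\sigma a}{\|b\|}<0,\qquad\operatorname{dep}w_{t_0}=W-\operatorname{dep}a+O(1),\qquad\operatorname{dep}Z_{t_0}=2J-\operatorname{dep}a-2\operatorname{dep}\theta+O(1).\tag{13}$$

### 3.3 Division of a stage into phases

Put $T:=4W-6\lambda_0$. We choose multiples of four $\lambda_1<\dots<\lambda_m$ such that
$$\lambda_1-\lambda_0=4J-2\lambda_0-\tfrac{10}3\Lambda+O(1),\qquad\lambda_m=\lambda_0+T,\qquad\lambda_{i+1}\approx2\lambda_i\quad(0\le i<m).$$
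This is possible because $\lambda_1\approx2\lambda_0$ and $\lambda_m/\lambda_1\to\infty$: take $m-1=\lfloor\log_2(\lambda_m/\lambda_1)\rfloor$ and round a geometric progression. Let
$$t_i:=t_0+\lambda_i-\lambda_0,\qquad L_i:=t_{i+1}-t_i\approx\lambda_i,\qquad\varepsilon_i:=|q|^{\lambda_i/5},\qquad\tau':=t_m.$$
Then $\lambda_{m-2}\approx W$, $\lambda_{m-1}\approx2W$ and $\sum_iL_i^2\varepsilon_i=O(\bar\varepsilon)$. *Phase $i$* consists of the indices $t_i\le k<t_{i+1}$. An index $k$ in phase $i$ is *small* if
$$|\rho_k|+|\varphi_k|+|\psi_k|\le\varepsilon_i,$$
and it is *regular* if also $|\rho_{k+1}\psi_k|\le\varepsilon_i|p_k|$. We record three consequences of Lemma 3.

First, suppose that $t_0,\dots,k-1$ are small. Since $\|M_{j+1}-M_j\|=O(|\rho_j|)$, we have
$$\sum_{j=t_0}^{k-1}\bigl(\|U_{j+1}-U_j\|+\|M_{j+1}-M_j\|\bigr)=O(\bar\varepsilon).\tag{14}$$
If also $|\rho_k|+|\varphi_k|\le\varepsilon_i$, then $\tilde R_k^{12}\approx f$ by (10) and (11). So (5) and (6) give
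$$\zeta_k=q(1+O(\varepsilon_i))+X_k(1+o(1)),\qquad\tan\varphi_{k+1}=\frac{X_kr_k}{f\zeta_k},\qquad\rho_{k+1}=\frac{\zeta_k\rho_k}{\cos\varphi_{k+1}},\tag{15}$$
where the last two identities require $\zeta_k\neq0$.

Second, if $k$ is regular, then (7) and $p_{k+1}\sin\psi_{k+1}=\rho_{k+1}w_k\sin\psi_k$ show that
$$p_{k+1}=qp_k(1+O(\varepsilon_i)),\qquad w_{k+1}=w_k(1+O(\varepsilon_i)).\tag{16}$$
As long as all earlier indices are regular, we therefore have $p_k\approx q^{k-t_0}p_{t_0}$ and $w_k\approx w_{t_0}$. In particular, $p_{t_i}<0$ and $\operatorname{dep}p_{t_i}=\lambda_i+O(K)$.

Third, if $k$ is regular and $\varphi_{k+1}=o(1)$, then
$$X_{k+1}\approx\frac{X_kZ_k}{\zeta_k^2},\qquad Z_{k+1}\approx\frac{qZ_k}{\zeta_k^2}.\tag{17}$$

We prove the following statement by induction for $0\le i\le m-1$.

**(C$_i$)** *There is a rectangle $\Omega_i\subset\Omega$ with second coordinate $a\in\mathcal A_J$ on which all indices $t_0\le k<t_i$ are regular and, for $t=t_i$:*

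1) *$\operatorname{dep}Z_t-L_i/2$ is $O(\Lambda)$ and crosses $[-K,K]$ along the first coordinate.*
2) *$X_t\approx-1$ if $i\ge1$, and $X_t\approx-Z_t^2$ if $i=0$.*
3) *$q\eta\rho_tw_tl_t>0$ and $\operatorname{dep}l_t\ge(1+t-t_0)W/5$.*

Statement (C$_0$) holds with $\Omega_0=\Omega$. Indeed, (13) gives $\operatorname{dep}Z_{t_0}-L_0/2=\frac53\Lambda-2\operatorname{dep}\theta+O(K)$, which equals $\pm\Lambda/3+O(K)$ on the faces of $\theta$. Parts 2) and 3) follow from (12).

From now on we write $t=t_i$, $t'=t_{i+1}$, $L=L_i$, $\lambda=\lambda_i$ and $\varepsilon=\varepsilon_i$. Under (C$_i$) we have $\operatorname{dep}\rho_t\approx\lambda/4$ and $\operatorname{dep}r_t\approx3\lambda/4$.

In the phases $i<m-1$ we will always find $\operatorname{dep}r_k\le(\frac34+o(1))\lambda\le(\frac34+o(1))W$, while $\operatorname{dep}w_k\approx W$. Then (6) propagates the bound
$$\operatorname{dep}l_k\ge(1+k-t_0)W/5\ge10\lambda\tag{18}$$
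from each index to the next. This bound implies the conditions on $\psi_k$ in the definition of regularity.

### 3.4 The course of a phase

**Lemma 5** *Let (C$_i$) hold. Put $k_1:=t'-2$ if $i<m-1$ and $k_1:=t'-3$ if $i=m-1$. Then $\Omega_i$ contains a rectangle whose first coordinate is a function $\xi\in[\frac12,2]$, whose second coordinate is $a$ if $i<m-1$ and a function $Y\in[\frac12,2]$ if $i=m-1$, and on which the following statements hold:*

1) *We have $\operatorname{dep}Z_{t+1}=L/2+O(\Lambda)$, $\operatorname{dep}r_{t+1}\approx3\lambda/4$ and $q\eta l_{t+1}<0$.*
2) *The indices below $k_1$ are regular and $k_1$ is small. For $t<k\le k_1$ we have $\rho_k\approx q^{k-t-1}\rho_{t+1}$ and $r_k\approx r_{t+1}$.*
3) *We have $\rho_{t'-2}\approx q\rho_{t'-3}$, $\varphi_{t'-2}=o(\varepsilon)$, $X_{t'-2}\approx-q\xi$ and $\zeta_{t'-2}=q(1-\xi)+o(1)$.*
4) *If $i=m-1$, then $q\eta l_{t'-3}\approx-Yr_{t'-3}^2$.*

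*Proof* **The first step.** By (C$_i$) the index $t$ is regular. From (15) we get $\zeta_t\approx q$ if $i=0$ and $\zeta_t\approx-\sigma$ if $i\ge1$, as well as $\varphi_{t+1}=o(\varepsilon)$. Since $X_t<0$ and $Z_t<0$, (17) yields
$$X_{t+1}>0,\qquad qZ_{t+1}<0,\qquad\operatorname{dep}Z_{t+1}=\operatorname{dep}Z_t+O(1),\qquad\lambda/3\le\operatorname{dep}X_{t+1}\le2\lambda.$$
Moreover, $q\eta l_{t+1}=q\eta\rho_tw_tl_t/p_t<0$. This proves 1).

**Prediction of $h_k$.** For $k=t+1+j$, $j\ge0$, we define
$$\hat\rho_k:=q^j\rho_{t+1},\qquad\hat h_k:=h_{t+1}Z_{t+1}^jq^{-j(j-1)/2},\qquad\hat l_k:=l_{t+1}\Bigl(\frac{w_{t+1}}{r_{t+1}}\Bigr)^j,$$
$$\hat X_k:=\frac{f\hat h_k}{\hat\rho_k^2}=X_{t+1}Z_{t+1}^jq^{-j(j+3)/2},\qquad\xi:=-\frac{\hat X_{t'-2}}q.$$
The index $t'-2$ corresponds to $j=L-3$. As $L$ is divisible by four, $\xi>0$. Furthermore,
$$\operatorname{dep}\xi=(L-3)\bigl(\operatorname{dep}Z_t-L/2\bigr)+O(L).$$
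Since $K\to\infty$, $\xi$ crosses $[\frac12,2]$ along the first coordinate. We use Lemma 2 to make $\xi\in[\frac12,2]$ the first coordinate.

Now $\hat X_{t'-2}/\hat X_{t'-3}=Z_{t+1}q^{2-L}$ gives $\operatorname{dep}\hat X_{t'-3}=L/2+O(\Lambda)$. The depth of $\hat X_k$ is concave in $k$, so
$$\operatorname{dep}\hat X_k\ge\lambda/3\qquad(t<k\le t'-3).\tag{19}$$

**Prediction of $l_k$.** We claim that, after a further restriction if $i=m-1$,
$$\hat l_k/r_{t+1}^2=o(\varepsilon)\qquad(t<k<k_1).\tag{20}$$
For $i<m-1$ this holds because $\hat l_k$ satisfies (18).

For $i=m-1$ put $Y:=-q\eta\hat l_{t'-3}/r_{t+1}^2$. Since $L-4$ is even, $Y>0$. By (6), the product $h_kl_k^2$ is multiplied by $w_k^2/p_k$ in each step. Likewise, $\hat h_k\hat l_k^2$ is multiplied by $w_{t+1}^2/(q^jp_{t+1})$. By (13) and (16), the factor belonging to the index $k$ has depth $2W-3\operatorname{dep}a-(k-t_0)+O(1)$ in both cases.

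We sum over $t_0\le k\le t'-4$. The depths of $h_{t_0}$, $l_{t_0}$, $\hat h_{t'-3}$, $r_{t+1}$ and $\eta$ are all $O(T)$, so
$$2\operatorname{dep}Y=T\bigl(2W-3\operatorname{dep}a-T/2\bigr)+O(T)=3T(\lambda_0-\operatorname{dep}a)+O(T).$$
Thus $Y$ crosses $[\frac12,2]$ along $a$, and we make it the second coordinate. Then $\hat l_{t'-3}/r_{t+1}^2$ has depth $O(J)$. Each step backward adds $\operatorname{dep}(r_{t+1}/w_{t+1})\approx W/2\approx\lambda/4$ to this depth, which proves (20).

**Accuracy of the predictions.** We show by induction on $k=t+1+j\le k_1$ that the earlier indices are regular and that
$$\frac{\rho_k}{\hat\rho_k},\ \frac{r_k}{r_{t+1}},\ \frac{w_k}{w_{t+1}}=1+O(j\varepsilon),\qquad\frac{h_k}{\hat h_k},\ \frac{l_k}{\hat l_k}=1+O(j^2\varepsilon).$$
Suppose that this holds for some $k\le t'-3$. As $L^2\varepsilon=o(1)$, (19) gives $X_k=o(\varepsilon)$. Hence (15) yields $\varphi_{k+1}=o(\varepsilon)$ and $\rho_{k+1}=q\rho_k(1+O(\varepsilon))$, and (6) gives the estimate for $h_{k+1}$.

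If $k<k_1$, then $\rho_{k+1}\psi_k/p_k=O(l_k/r_k^2)=o(\varepsilon)$ by (20). So $k$ is regular, and (16) and (6) give the remaining estimates. The constants do not accumulate beyond the stated orders, because each step contributes a factor $1+O(\varepsilon)$ to $\rho$, $r$ and $w$.

The estimates for $\rho_{k+1}$, $\varphi_{k+1}$ and $h_{k+1}$ did not use regularity of $k$, so they are available up to the index $t'-2$ in every phase. The index $k_1$ is small: by (18) if $i<m-1$, and because $\sin\psi_{t'-3}\approx-Yr_{t'-3}/(q\eta)$ if $i=m-1$. Together with (15) this proves 2)–4). $\square$

At the end of a phase $|Z_k|$ is large. We next arrange for the two terms in (5) almost to cancel. This makes $|Z_k|$ small again, by an amount that we can prescribe.

**Lemma 6** *If $i<m-1$, then (C$_i$) implies (C$_{i+1}$).*

*Proof* We start from the rectangle of Lemma 5 and put $k:=t'-2$ and $L':=L_{i+1}\approx2L$. By (18), $k$ is regular, and $\operatorname{dep}Z_k=-L/2+O(\Lambda)$.

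On the faces of $\xi$, the function $z:=\zeta_k/\sqrt{|Z_k|}$ has opposite signs and depth $L/4+O(\Lambda)$. It therefore crosses $[|q|^{L'/4+K},|q|^{L'/4-K}]$. We make it the first coordinate and obtain $\Omega_{i+1}$.

On $\Omega_{i+1}$ we have $\operatorname{dep}\zeta_k\approx\lambda/4$, so $\xi\approx1$ and $X_k\approx-q$. From (15) and (17) we infer
$$\operatorname{dep}\varphi_{k+1}\approx\lambda/2,\qquad X_{k+1}\approx-Z_{k+1}\approx-qZ_k/\zeta_k^2,\qquad\operatorname{dep}Z_{k+1}\approx-\lambda.$$
Also $\operatorname{dep}\rho_{k+1}\approx3\lambda/2$ and $\operatorname{dep}r_{k+1}\approx\lambda/2$. Hence $k+1$ is regular and (18) persists up to $t'$.

A second application of (15) gives $\zeta_{k+1}\approx X_{k+1}$, $\tan\varphi_{t'}\approx r_{k+1}/f=o(1)$ and $\rho_{t'}\approx-r_{k+1}$. By (17),
$$X_{t'}\approx-1,\qquad Z_{t'}\approx q/Z_{k+1}\approx\zeta_k^2/Z_k.$$
Thus $\operatorname{dep}Z_{t'}=2\operatorname{dep}z+o(1)$, and parts 1) and 2) of (C$_{i+1}$) follow.

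It remains to check the sign in part 3). By (6), $l_{t'-1}/l_{t+1}$ is a product of $L-2$ factors of equal sign, so $q\eta l_{t'-1}<0$. Consequently,
$$q\eta\rho_{t'}w_{t'}l_{t'}\approx-q\eta\,l_{t'-1}w_{t'-1}^2>0.\qquad\square$$

### 3.5 The end of a stage

*Proof of Proposition 1* By Lemma 6, (C$_{m-1}$) holds. We work on the rectangle with coordinates $\xi,Y$ that Lemma 5 provides for $i=m-1$. Put $k:=\tau'-3$ and note that $\operatorname{dep}\varepsilon\approx2W/5$.

**The new matrix.** Let $N'$, with entries $f',g',\eta'$, be the strictly upper triangular part of $H_k$, and let $U':=U_{k+1}G_1(\varphi_{k+1})$. The numbers $\rho_k,r_k,w_k,\varphi_k,\psi_k,\rho_{k+1},\varphi_{k+1}$ are $O(\varepsilon)$. By (5) and (6), so is $\rho_{k+2}$. Hence
$$H_k=N'+O(\varepsilon),\qquad\tilde R_k=N'+O(\varepsilon),\qquad U'=U_k+O(\varepsilon),\qquad M_{\tau'}=M_k+O(\varepsilon).$$
This gives $\|U'^TM_{\tau'}U'-N'\|\le|q|^{(J+1)^2}$. Moreover, $|\det E_{\tau'}|=|q|^{W+T+1}$ and $W+T+1\ge(J+1)^3$. The first two relations in (8) and the bound on the variation of $(M_j)$ follow from (11) and (14). In particular, $f'\approx f$.

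For the third relation, note that $(I-N)^{-1}N=N+N^2$ has adjugate $f\eta\,e_1e_3^T$. Therefore
$$\operatorname{adj}E_\tau=f\eta\,Ue_1(Ue_3)^T+O(|q|^{J^2}),\qquad\operatorname{adj}E_k=f'\eta'\,U_ke_1(U_ke_3)^T+O(\varepsilon).$$
By Lemma 1, $\operatorname{adj}E_k=P_{k-1}\cdots P_\tau\operatorname{adj}E_\tau$ with $P_j:=qI+\sigma\hat s^j(\hat s^j)^T$. We have $P_\tau Ue_1=qUe_1+O(\alpha)$. For $j\ge t_0$ the matrix $P_j$ has norm one and fixes $U_je_1$. So (14) yields
$$P_{k-1}\cdots P_\tau Ue_1=qUe_1+O(\bar\varepsilon).$$
Multiplying the identity for $\operatorname{adj}E_k$ by $(Ue_1)^T$ from the left and by $Ue_3$ from the right completes the proof of (8). We conclude that $D_k\approx\eta'\approx q\eta$.

**The new step.** By (6), $l_{k+1}$ and $h_{k+2}$ do not vanish. We now choose $\psi_{k+1}$ and $\varphi_{k+2}$ in $(0,\pi)$ and define the continuous functions $\omega':=\psi_{k+1}$ and $\alpha':=\cot\varphi_{k+2}$. Lemma 3 gives
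$$s^{\tau'}\parallel U_{k+2}G_1(\varphi_{k+2})e_1\parallel U'(\alpha',\cos\omega',\sin\omega')^T.$$
By Lemma 2 2) we may assume that $\eta$, $w_k$ and $r_{k+1}$ have constant signs. From (6), (7) and Lemma 5 we obtain
$$r_{k+1}\cos\omega'=r_k(1-Y+o(1)),\qquad r_{k+1}\sin\omega'\approx-\frac{w_kr_kY}{q\eta}.$$
On the faces of $Y$, $\cot\omega'$ thus has opposite signs and modulus at least $|q|^{-W/2}$. Hence $\theta'=\cos\omega'+(g'/f')\sin\omega'$ equals $1+o(1)$ on one face and $-1+o(1)$ on the other. So $\theta'$ crosses $\Theta_{J+1}$ along $Y$.

Next, (4) and (6) give
$$\alpha'=\frac{f\zeta_{k+1}}{X_{k+1}r_{k+1}}.$$
By Lemma 5 3) and $|r_{k+1}|\le1$, $\alpha'$ has opposite signs and modulus at least $f/3$ on the faces of $\xi$. There, $a'=-\alpha'\eta'f'^2$ has opposite signs and depth at most $J+O(\sqrt J)$. The elements of $\mathcal A_{J+1}$ have depth $\approx4J/3$, so $a'$ crosses $\mathcal A_{J+1}$ along $\xi$. Lemma 2 now yields the $(J+1)$-family. $\square$

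## 4 Divergence and convergence of the Broyden-like matrices

### 4.1 The counterexample

**Theorem 1** *Let $\sigma\in(0,2)\setminus\{1\}$, $q:=1-\sigma$ and $\beta\in(0,\frac14]$. Apply Algorithm BL with $\sigma_k\equiv\sigma$ to $F(u)=u$ in $\mathbb R^3$, using*
$$B_0=\begin{pmatrix}1&\beta&0\\0&1&|q|^{J_0}/\beta\\|q|^{J_0^3-J_0}&0&1\end{pmatrix},$$
*where $J_0$ is a sufficiently large integer. Then $\|B_0-I\|=\beta$, and there is $u^0\neq0$ such that the following statements hold for $u^0$ and all its nonzero multiples:*

1) *The algorithm neither breaks down nor terminates, and $u^k\to0$ q-superlinearly.*
2) *There are an orthonormal basis $v_1,v_2,v_3$ and $\beta_\infty\in[\beta/2,\beta]$ such that the set of cluster points of $(B_k)$ is*
$$\bigl\{I+\beta_\infty\,v_1(v_2\cos t+v_3\sin t)^T:\ |t|\le\pi/2\bigr\}.$$

*In particular, $(B_k)$ does not converge.*

*Proof* Scaling $u^0$ does not affect $(B_k)$, and 1) follows from Lemma 1. We prove 2).

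**The first family.** We have $\det E_0=|q|^{J_0^3}$. Up to $O(|q|^{J_0^3-J_0})$, the matrix $M_0$ equals $N$ with $f=\beta$, $g=-|q|^{J_0}$ and $\eta=|q|^{J_0}/\beta$. Each $(\theta,a)\in\Theta_{J_0}\times\mathcal A_{J_0}$ determines $\alpha$ and an angle $\omega$ near $\pi/2$, continuously and injectively. The points $u^0=-B_0x$ therefore form a tame $J_0$-family at time $0$ with $U=I$.

**The induction.** Let a tame $J$-family be given, and take the $(J+1)$-family of Proposition 1. By (8) and (9),
$$\|b'\|^2=\|b\|^2-\sigma(2-\sigma)f^2\theta^2+O(\bar\varepsilon),\qquad\frac{g'}{f'}-\frac gf\approx-\sigma\theta\frac{\|b\|}f=-\sigma\theta\cosh\chi.$$
The second relation implies $\chi'-\chi\approx-\sigma\theta$. Indexing the data by $J$, we obtain
$$\frac\sigma{2J}\le-\iota_J(\chi_{J+1}-\chi_J)\le3J^{-2/3}.\tag{21}$$
The changes of $\|b_J\|^2$ are $O(J^{-4/3})$, and those of $\operatorname{dep}(f_J\eta_J)-J$ are $O(|q|^{J/4})$. Both are summable. Also, (21) gives $|\chi_{J+1}|\le1+9J^{1/3}$. If $J_0$ is large, the new family is thus tame, and the induction continues for every choice of the signs.

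We choose $(\iota_J)$ constant on consecutive blocks, with alternating signs. We make the $j$-th block so long that the sum of $\sigma/(2J)$ over it exceeds $j$ plus the sum of $3J^{-2/3}$ over all earlier blocks. The families are nested, compact and nonempty, so they have a common point $u^0$. For this point, (21) shows that
$$\limsup_{J\to\infty}\chi_J=\infty,\qquad\liminf_{J\to\infty}\chi_J=-\infty,\qquad\chi_{J+1}-\chi_J\to0.$$

**The cluster points.** By (8), $U_J$ converges to an orthogonal matrix $(v_1,v_2,v_3)$, and $\eta_J\to0$. Moreover, $\|b_J\|\to\beta_\infty\ge\beta/2$. By Proposition 1, for all $k$ in stage $J$,
$$M_k=\beta_\infty\,v_1\Bigl(\frac{v_2}{\cosh\chi_J}+v_3\tanh\chi_J\Bigr)^T+o(1).$$
The leading term has square zero, so the same formula holds for $E_k=(I-M_k)^{-1}M_k$. Every real number is a cluster point of $(\chi_J)$, which gives the asserted set. Finally, $\beta_\infty\le\|E_0\|=\beta$ by Lemma 1. $\square$

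*Remark 1*

1) The set of cluster points has diameter at least $\|B_0-I\|$. The persistent oscillation of the matrices is thus as large as their initial error.
2) The starting point is obtained by compactness. We make no claim about how frequent such points are, so Theorem 1 does not conflict with the numerical observations in [10, 11].

### 4.2 The general result

We return to Assumption 1 and to general sequences $(\sigma_k)$. We first treat two equations.

**Lemma 7** *Let $F(u)=u$ and $n\le2$. Then $(B_k)$ converges in every nonterminating run.*

*Proof* By Lemma 1, $\det E_k\to0$ geometrically, which settles $n=1$. Let $n=2$ and $v^k:=E_k\hat s^k/\|E_k\hat s^k\|$. By (2), $v^k$ is a positive multiple of $\hat s^{k+1}+E_{k+1}\hat s^{k+1}$. Lemma 1 gives $E_k\hat s^k\to0$ and $E_{k+1}-E_k\to0$, so $E_kv^k\to0$. The Cayley–Hamilton theorem implies
$$\bigl(|\operatorname{tr}E_k|-\|E_kv^k\|\bigr)\|E_k\hat s^k\|\le|\det E_k|.$$

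Suppose that $\limsup_k|\operatorname{tr}E_k|>2c>0$. For large $k$ with $|\operatorname{tr}E_k|\ge c$ we obtain $\|E_{k+1}-E_k\|\le4|\det E_k|/c$, and this bound is summable. Starting from a sufficiently large index with $|\operatorname{tr}E_k|>2c$, the modulus of the trace never falls below $c$. Hence $(E_k)$ converges.

Otherwise $\operatorname{tr}E_k\to0$. Then every cluster point $E$ of $(E_k)$ is nilpotent and satisfies $EE^T=\lim_kE_kE_k^T$. At most two $2\times2$ matrices have these properties. Since $(E_k)$ is bounded and $E_{k+1}-E_k\to0$, it converges. $\square$

Let $k_*:=1$ if $d<n$ and $k_*:=0$ if $d=n$. We denote by $\nu\in\{0,1,\dots,\infty\}$ the supremum of the cardinalities of all sets of pairwise nonconsecutive indices $k\ge k_*$ with $\sigma_k=1$.

**Theorem 2** *Fix $A$, $\bar u$, $d$ and $(\sigma_k)\subset[\sigma_{\min},\sigma_{\max}]$, and consider the runs that satisfy Assumption 1.*

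1) *If $d\le\nu$, then every run terminates.*
2) *If $d\le\nu+2$, then $(B_k)$ converges in every nonterminating run.*
3) *Let $(\sigma_k)$ be eventually constant. If $d>\nu$, there is a nonterminating run. If $d>\nu+2$, there is a run in which $u^k\to\bar u$ q-superlinearly and $(B_k)$ does not converge. In both cases $(u^0,B_0)$ can be chosen arbitrarily close to $(\bar u,A)$.*

*Proof* We say that a run is *confined* to a subspace $V$ at time $k$ if $u^k\in V$ and $E_kV\subset V$. By (2) it then remains confined to $V$, its restriction to $V$ is a run, and its matrices no longer change on $V^\perp$.

**Proof of 1) and 2):** Every run is confined to $\mathcal S$ at time $k_*$. Suppose that it is confined to $V$ at time $k$, that $\sigma_k=1$, and that it has not terminated by time $k+1$. Since $E_{k+1}s^k=0$, the space $V':=E_{k+1}V$ is a proper subspace of $V$. We have $u^{k+2}=-E_{k+1}s^{k+1}\in V'$ and $E_{k+2}V\subset V'$. So the run is confined to $V'$ at time $k+2$.

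With $d$ such reductions we reach $V=\{0\}$, which proves 1). With $\max\{d-2,0\}$ reductions we reach $\dim V\le2$, and Lemma 7 proves 2).

**Proof of 3):** Here $\nu<\infty$, so $\sigma_k=\sigma\neq1$ for large $k$. Repeatedly select the first index $k\ge k_*$ with $\sigma_k=1$ that is not yet covered, and cover it by the pair $\{k,k+1\}$. This produces at most $\nu$ disjoint pairs. Choose $k_0\ge1$ beyond all pairs such that $\sigma_k=\sigma$ for $k\ge k_0$.

At time $k_0$ we prescribe data $(E,u)$ on a subspace $V\subset\mathcal S$, with $E:V\to V$ invertible and of small norm and with $u\ne0$. For nontermination we take $\dim V=1$. For divergence we take $\dim V=3$ and the data of Theorem 1. We extend the run backward to time $k_*$, keeping $E$ invertible on the current space.

If $k$ belongs to no pair and $(E,u)$ are the data at time $k+1$, we set
$$s^k:=-(1-\sigma_k)E^{-1}u,\qquad E_k:=E\bigl(I-\sigma_k\hat s^k(\hat s^k)^T\bigr)^{-1},\qquad u^k:=-(I+E_k)s^k.$$
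Then (2) leads to $(E,u)$.

If $\{k,k+1\}$ is a pair and $(E,u)$ are the data at time $k+2$, we choose a unit vector $e\in\mathcal S$ orthogonal to $V$. This is possible because $d\ge\nu+1$, respectively, $d\ge\nu+3$. We extend $E$ by zero to $V\oplus\mathbb Re$ and put, for small $\epsilon>0$,
$$E_{k+1}:=E-\epsilon\,ue^T,\qquad u^{k+1}:=u-e/\epsilon.\tag{22}$$
Then $s^{k+1}=e/\epsilon$, $u^{k+2}=u$ and $E_{k+2}=E$ on $V$, whatever the value of $\sigma_{k+1}$.

The map $E_{k+1}$ has range $V$, and its kernel is spanned by a unit vector $v$. For small $\epsilon'>0$ we put
$$E_k:=E_{k+1}-\epsilon'u^{k+1}v^T,\qquad s^k:=v/\epsilon',\qquad u^k:=-(I+E_k)s^k.$$
Since $\sigma_k=1$, (2) leads to $(E_{k+1},u^{k+1})$. Since $u^{k+1}\notin V$, the map $E_k$ is invertible on $V\oplus\mathbb Re$.

Having reached time $k_*$, we extend the matrix by zero to $\mathbb R^n$. If $d<n$, we define $(E_0,u^0)$ by one more use of (22), now with a unit vector $e\perp\mathcal S$. In either case the range of $E_0$ lies in $\mathcal S$, so Assumption 1 holds.

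Each of these finitely many operations multiplies the norm of the matrix by at most $|1-\sigma_k|^{-1}$ or increases it by an arbitrarily small amount. We can therefore make all $\|E_k\|$ as small as we wish, which also excludes breakdown. Scaling makes $u^0$ small. From time $k_0$ on, the run is confined to the original space $V$ and agrees there with the prescribed one. Lemma 1 and Theorem 1 yield the claims. $\square$

*Remark 2*

1) For $d=1<n$, Theorem 2 1) is the termination criterion of [10, Theorem 7]. For $\sigma_k\equiv1$ it is the finite termination of Broyden's method [5].
2) Taking $\sigma_k\equiv\sigma\neq1$ shows that [10, Corollary 2] does not extend to any $d\ge3$. For $n\ge3$ its hypothesis of exact initialization cannot be dropped, even if every component of $F$ is affine.
3) For $d\geq3$ it also follows that uniform linear independence cannot simply be omitted from the assertion of [10, Theorem 5] that $\lim_kB_k$ exists.

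## 5 Summary

For every constant parameter other than one, we have constructed runs of the Broyden-like method on a regular system of three linear equations whose iterates converge q-superlinearly and whose matrices diverge. The initial data can be arbitrarily accurate. For regular linear systems with $d$ possibly inexact rows and eventually constant parameters, termination of all runs is equivalent to $d\le\nu$, and convergence of the matrices in all runs is equivalent to $d\le\nu+2$. We have not determined whether these conditions remain necessary for general parameter sequences, and our results make no statement about Broyden's method on nonlinear systems.
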